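\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{StylizedFact}{Stylized Fact}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\ep{\varepsilon}
\def\da{\,\bar m_0(da)}

\title{Gross Substitutes in Single-Asset Trade Crowding and\\
An Application To Learning With Price-Contingent Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a crowd of traders, each forecasting the price in his own way, ends up in the equilibrium of the trade crowding Mean Field Game of Cardaliaguet and Lehalle. This was known for linear-quadratic costs, comparable learning rates and a small permanent impact. We show that the smallness cannot be removed as long as traders execute schedules fixed in the morning.

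The outcome changes if each trader derives a reservation price from his forecast and trades against the impact observed in real time. We consider one asset, no aggregate shock on the orders, heterogeneous smooth convex inventory costs, and deterministic uniformly convex trading costs, which are quadratic for traders who receive private news. For nondecreasing Lipschitz impact functions, all adaptive forecasting rules converge in all such crowds if and only if a resolvent of the impact kernel has $L^1$ norm less than one. This holds \emph{at every level of impact} for permanent impact and for every completely monotone kernel. Convergence also holds for square-root impact with a non-constant completely monotone kernel.

The proofs use neither a potential nor Lasry--Lions monotonicity. They rest on the fact that the expected trades of such a crowd at different dates are gross substitutes. Under the same conditions, this gives existence and uniqueness of the deterministic equilibrium and, for completely monotone kernels, a comparison principle.
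\end{abstract}

\section{Introduction}

An asset manager with a large order spreads it over the day, because trading quickly is expensive and trading slowly is risky \cite{AC}. His best schedule depends on where the price is heading, and this depends on the orders of all the other managers. Cardaliaguet and Lehalle \cite{CL} described the resulting equilibrium as a Mean Field Game (MFG) \cite{LL,HMC} in which the agents interact through their controls.

They also asked why such an equilibrium should ever be observed. A desk does not know the orders or the preferences of its competitors. It can only look at past days and form a forecast. Proposition 4.2 of \cite{CL} shows that traders who average their past observations, each with his own weights, do approach the equilibrium. It assumes that the costs are linear-quadratic, that all weights on day $n$ are of order $1/n$, and that the permanent impact $\alpha$ is small. Existence and uniqueness for a heterogeneous crowd are also proved there for small $\alpha$ only. Markets in which crowding is strong are therefore left out.

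Later work on learning in MFGs relies on structure instead of smallness. Convergence is known for potential games \cite{CH}, including games of controls \cite{CLT,Me}, for games which are monotone in the sense of Lasry and Lions \cite{Ha,Pe}, and for best replies started from an extreme point in submodular games \cite{DFFN}. In these results the agents share one belief and update it by a prescribed rule. Trade crowding has none of the three structures in general. As for the equilibrium itself, it has been constructed under weak interaction conditions for portfolios \cite{LM} and for random coefficients \cite{FGHP}. Linear transient impact is treated in \cite{NV,ANV} for traders with the same quadratic costs.

\medskip
In this paper we show that what matters for learning is the way forecasts are turned into orders. In \cite{CL} a trader computes a schedule in the morning and follows it whatever happens. We prove that this procedure diverges for large $\alpha$, even with identical traders and however slowly they keep updating (Proposition \ref{prop:div}).

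We then change one thing. From his forecast the trader computes a \emph{reservation price}, the marginal value of a share along his plan. During the day he buys when the market is below this price and sells when it is above. In the model of \cite{CL}, where trading at speed $\nu$ costs $\kappa\nu^2$, this reads
$$
\text{speed}=\text{planned speed}+\frac{\text{forecast impact}-\text{observed impact}}{2\kappa}.
$$
The correction vanishes when the forecast is right, so the equilibrium is unchanged. Forecasts are only required to be \emph{adaptive}: they stay within the range of the priors and of past prices, and they eventually forget any given day. Each trader may use his own rule, and none needs to know the impact model.

Our main result, Theorem \ref{thm:learn}, is an exact criterion. Let $G$ be the decay kernel of the impact, $\alpha$ a bound on the slope of the nondecreasing impact function, and $\Lambda$ a bound on the price sensitivity of the crowd ($\Lambda=1/(2\kappa)$ in \cite{CL}). Let $r$ solve $r+\alpha\Lambda\,G*r=\alpha\Lambda\,G$. Then all adaptive forecasts lead to equilibrium, for all crowds and impact functions within these bounds, if and only if
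$$
\int_0^T|r(t)|\,dt<1 .
$$
For permanent, exponential and power-law kernels this inequality holds for all $\alpha$, $\Lambda$ and $T$. The convergence is robust to measurement errors. It extends to square-root impact when the kernel is completely monotone and not constant.

The crowds we allow trade one asset and have a deterministic net flow. Their inventory costs are convex with Lipschitz derivatives. Their trading costs are uniformly convex and known in advance, and they are quadratic for those traders who receive private news during the day. Some restriction of the last kind is needed: with random trading costs there may be a continuum of equilibria (Appendix \ref{app:ex}).

The key is Theorem \ref{thm:GS}. When the price path changes, the expected reservation price at any date changes by an \emph{average}, with nonnegative weights, of the price changes over the day. In economic terms, trades at different dates are gross substitutes. With private news this is a statement about expectations, which is all the mean field needs. The property survives aggregation over any population, and it gives the forward-backward MFG system a maximum principle.

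Several ideas are borrowed. That gross substitutes yield uniqueness and stability of competitive equilibria goes back to Arrow, Block and Hurwicz \cite{ABH}. Our notion of adaptive forecasts, and the squeezing argument of Section \ref{sec:general}, follow Milgrom and Roberts \cite{MR}; see also \cite{Be} for asynchronous contractions. For a trader without news, substitutability is a continuous-time form of a known property of network flows \cite{GP}. A different substitutability condition gives uniqueness of stationary mean field equilibria in \cite{LW}. Acting on a forecast marginal value is close to the shadow-price learning of \cite{EM}. Kernels with positive resolvents are classical \cite{CN}, and our criterion is akin to the small gain conditions of robust control \cite{DO}. To our knowledge, Theorem \ref{thm:GS} with private news and its consequences for learning are new.

Section \ref{sec:model} describes the model. Section \ref{sec:GS} proves the substitution property and solves the game. Section \ref{sec:learn} deals with learning. Section \ref{sec:general} treats a second family of models, in which each trader pays his own nonlinear function of the impact.

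\section{Trading Within a General Crowd}\label{sec:model}

We write $\cC=C([0,T])$ and $(G*g)(t)=\int_0^tG(t-s)g(s)\,ds$. The supremum norm is $\|\cdot\|$ and the norm of $L^1(0,T)$ is $\|\cdot\|_1$.

\subsection{Modeling the price and the traders}

\paragraph{The price.} The quoted price is $S_t+\sigma W_t$, where $W$ is a Brownian motion. As in \cite{CL}, the net trading speed $\mu$ of the crowd is deterministic. It moves the price according to the propagator model \cite{BGPW,Ga}:
\begin{equation}\label{eq:price}
S_t=P_t+\int_0^tG(t-s)f(s,\mu_s)\,ds .
\end{equation}
We call $S$ the price for short. We assume:
\begin{itemize}
\item[(H0)] $P\in\cC$, $G\in L^1(0,T)$, $f$ is measurable, $f(\cdot,0)$ is bounded and, for some $\alpha>0$ and $\gamma\in(0,1]$,
$$0\le f(t,x)-f(t,y)\le\alpha(x-y)^\gamma\qquad\text{for } x\ge y .$$
\end{itemize}

\paragraph{The traders.} Each trader has a type $a$, distributed according to a probability $\bar m_0$. His filtration $(\cF_t)$ satisfies the usual conditions, and $W$ is an $(\cF_t)$-Brownian motion. He chooses a speed $\nu$ in the Hilbert space $\HH$ of progressively measurable processes with $\E\int_0^T\nu_t^2dt<\infty$. His inventory is
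$$Q_t=\xi^a_t+\int_0^t\nu_s\,ds ,$$
where $\xi^a$ collects his initial position and the orders he receives during the day.

He pays a trading cost $L^a(t,\nu_t)$, a running inventory cost $\Phi^a(t,Q_t)$ and a terminal penalty $\Psi^a(Q_T)$. His final inventory is valued at $\vartheta S_T+\sigma W_T$ per share, with $\vartheta\in[0,1]$. The choice $\vartheta=1$ is the closing price used in \cite{CL}. The choice $\vartheta=0$ leaves the impact out of the valuation, as in \cite{ANV}. Since $W$ is a martingale, he minimizes, up to a constant,
\begin{equation}\label{eq:cost}
J^a(\nu;S)=\E\Big[\int_0^T\big(L^a(t,\nu_t)+\Phi^a(t,Q_t)+(S_t-\vartheta S_T)\nu_t\big)dt+\Psi^a(Q_T)\Big].
\end{equation}

We describe the trading cost through the speed $b^a(t,y)$ that a trader selects when a share is worth $y$ more to him than its price:
$$L^a(t,\nu)=\sup_{y\in\R}\Big\{\nu y-\int_0^yb^a(t,x)\,dx\Big\}.$$
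The cost $\kappa\nu^2$ corresponds to $b=y/(2\kappa)$. A flat piece around $y=0$ gives a bid-ask spread, a truncation gives a speed limit, and $b(t,\cdot)=0$ means that the trader is absent at time $t$.

All data are jointly measurable in $a$ and their other variables. Random data are private: they are independent of $W$ and independent across traders. Primes on $\Phi$ and $\Psi$ denote derivatives in $q$. We assume:
\begin{itemize}
\item[(H1)] $b^a(t,\cdot)$ is deterministic, nondecreasing, vanishes at $0$, and is $\lambda^a_t$-Lipschitz. For some positive constants $\bar\lambda$ and $\Lambda$, we have $\lambda^a_t\le\bar\lambda$ and $\int\lambda^a_t\da\le\Lambda$ for all $t$.
\item[(H2)] $\xi^a$ and $\Phi^a$ are progressively measurable and $\Psi^a$ is $\cF_T$-measurable. The functions $\Phi^a(t,\cdot)$ and $\Psi^a$ are convex, vanish at $0$, and have $C_0$-Lipschitz derivatives. The quantity
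$$N^a=\E\Big[\int_0^T\big(|\xi^a_t|^2+|(\Phi^a)'(t,0)|^2\big)dt+|\xi^a_T|^2+|(\Psi^a)'(0)|^2\Big]^{1/2}$$
is finite and $\bar m_0$-integrable.
\item[(H3)] For each $a$, either $b^a(t,\cdot)$ is linear for all $t$, or $\xi^a,\Phi^a,\Psi^a$ are deterministic.
\end{itemize}
Assumptions (H0)--(H3) are in force throughout, except in Appendix \ref{app:ex}. The model of \cite{CL} is the case
\begin{equation}\label{eq:CL}
G=1,\quad f=\alpha x,\quad\vartheta=1,\quad b^a=\frac{y}{2\kappa},\quad\xi^a=Q^a_0,\quad\Phi^a=\phi^aq^2,\quad\Psi^a=A^aq^2,
\end{equation}
with $P$ constant and $\phi^a,A^a$ nonnegative and bounded.

\subsection{Reservation prices and the Mean Field Game system}

Fix $S\in\cC$. The term in $L^a$ makes $J^a(\cdot;S)$ strongly convex on $\HH$, with modulus $1/\bar\lambda$, and it is lower semicontinuous. The other terms are convex and differentiable. Hence there is a unique minimizer $\nu^a[S]$, which depends continuously on $S$. It is characterized by
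\begin{equation}\label{eq:FOC}
\nu_t=b^a(t,Y_t-S_t),\qquad Y_t=\vartheta S_T-\E\Big[\int_t^T(\Phi^a)'(s,Q_s)\,ds+(\Psi^a)'(Q_T)\,\Big|\,\cF_t\Big].
\end{equation}
We call $Y=Y^a[S]$ the \emph{reservation price}. If the data of type $a$ are deterministic, the minimizer among deterministic controls satisfies \eqref{eq:FOC}, so $Y$ is deterministic.

Bars denote expectations. In both cases of (H3) we have
\begin{equation}\label{eq:mean}
\bar\nu^a_t[S]=b^a\big(t,\bar Y^a_t[S]-S_t\big).
\end{equation}
These quantities are measurable in $a$, because the minimizer is the limit of proximal gradient iterations. The inequality $J^a(\nu^a[0];0)\le J^a(0;0)$ gives $\|\nu^a[0]\|_\HH\le CN^a$, and thus $\|\bar Y^a[0]\|\le CN^a$.

An \emph{equilibrium} is a path $S\in\cC$ such that
\begin{equation}\label{eq:MFG}
S=P+G*f(\cdot,\mu[S]),\qquad\text{where}\quad\mu_t[S]=\int\bar\nu^a_t[S]\da .
\end{equation}
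In the case \eqref{eq:CL}, equations \eqref{eq:FOC} and \eqref{eq:MFG} are the MFG system of \cite{CL} written along its characteristics.

\section{Trade crowding and gross substitutes}\label{sec:GS}

\subsection{The response of one trader}

We fix a type and drop the index $a$.

\begin{Theorem}[Gross substitutes]\label{thm:GS}
Let $S,\tilde S\in\cC$ and $w=S-\tilde S$. There are a deterministic function $k$ with $0\le k_t\le\lambda_t$ and a continuous kernel $K$ with
$$K(t,s)=K(s,t)\ge0,\qquad\int_0^TK(t,s)k_s\,ds\le1,$$
such that
\begin{align}
\bar\nu_t[S]-\bar\nu_t[\tilde S]&=k_t\big(\bar Y_t[S]-\bar Y_t[\tilde S]-w_t\big),\label{eq:GS1}\\
\bar Y_t[S]-\bar Y_t[\tilde S]&=\int_0^TK(t,s)k_sw_s\,ds+\Big(1-\int_0^TK(t,s)k_s\,ds\Big)\vartheta w_T.\label{eq:GS2}
\end{align}
If $\xi$ is replaced by $\xi+c$ in the problem with price $S$, where $c$ is a constant, the same holds with an additional term $-cK(t,0)$ on the right of \eqref{eq:GS2}.
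\end{Theorem}

\begin{proof}
\emph{Step 1: a linear system.} Let $q$ be the difference of the two optimal inventories. Set $z=\vartheta w_T$ and $y=Y[S]-Y[\tilde S]-z$. Let $k_t$, $\varphi_t$ and $\psi$ be the difference quotients of $b(t,\cdot)$, $\Phi'(t,\cdot)$ and $\Psi'$ between the two solutions. A quotient with zero denominator is set to $0$, except that $k_t$ is always the slope of $b(t,\cdot)$ when $b$ is linear.

Then $\varphi$ and $\psi$ take values in $[0,C_0]$, and $0\le k\le\lambda$. By (H3), \emph{$k$ is deterministic}. This gives \eqref{eq:GS1}, and \eqref{eq:FOC} gives
$$q_t=c+\int_0^tk_s(y_s+z-w_s)\,ds,\qquad y_t=-\E\Big[\int_t^T\varphi_sq_s\,ds+\psi q_T\,\Big|\,\cF_t\Big].$$
For processes $p,\tilde p$, for $u\in\HH$ and for $t\in[0,T]$, define
$$\cB(p,\tilde p)=\E\Big[\int_0^T\varphi_sp_s\tilde p_s\,ds+\psi p_T\tilde p_T\Big],\qquad x^u_s=\int_0^s\sqrt{k_\tau}\,u_\tau\,d\tau,\qquad e^t=\mathbf 1_{[t,T]}.$$
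By Fubini's theorem and the tower property,
\begin{equation}\label{eq:lin}
\E y_t=-\cB(q,e^t),\qquad\cB(q,x^u)=-\langle u,\sqrt k\,y\rangle_\HH,\qquad q-x^{\sqrt k y}=c\,e^0-\int_0^Tk_s(w_s-z)\,e^s\,ds .
\end{equation}

\emph{Step 2: one extra share at date $t$.} Let $u^t$ be the unique minimizer over $\HH$ of
$$\|u\|_\HH^2+\cB(e^t+x^u,e^t+x^u),$$
and let $q^t=e^t+x^{u^t}$. The Euler equation is
\begin{equation}\label{eq:Euler}
\langle u^t,u\rangle_\HH+\cB(q^t,x^u)=0\qquad\forall u\in\HH .
\end{equation}
We claim that
\begin{equation}\label{eq:clip}
-1\le x^{u^t}\le0 .
\end{equation}
By the chain rule, the projection of $x^{u^t}$ on $[-1,0]$ equals $x^{\hat u}$, where $\hat u=u^t\mathbf 1_{\{-1<x^{u^t}<0\}}$. Clearly $|\hat u|\le|u^t|$. Since $-e^t$ takes its values in $[-1,0]$, we also have $|e^t+x^{\hat u}|\le|e^t+x^{u^t}|$. So $\hat u$ is a minimizer. Thus $\hat u=u^t$, which proves \eqref{eq:clip}.

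\emph{Step 3: the kernel.} Set $K(t,s)=\cB(q^t,e^s)$. By \eqref{eq:Euler},
$$K(t,s)=\cB(q^t,q^s)-\cB(q^t,x^{u^s})=\cB(q^t,q^s)+\langle u^t,u^s\rangle_\HH ,$$
so $K$ is symmetric. As $|q^t|\le1$, it is $C_0$-Lipschitz in $s$, hence in both variables. By \eqref{eq:clip}, $q^t\ge0$ on $[t,T]$. Therefore $K(t,s)\ge0$ for $s\ge t$, and by symmetry for all $s$.

Since $k$ is deterministic, it can be moved inside the expectation. Using \eqref{eq:Euler} and \eqref{eq:clip},
$$\int_0^TK(t,s)k_s\,ds=\cB(q^t,x^{\sqrt k})=-\langle u^t,\sqrt k\rangle_\HH=-\E\,x^{u^t}_T\le1 .$$

\emph{Step 4: duality.} By \eqref{eq:lin} and \eqref{eq:Euler},
\begin{align*}
-\E y_t&=\cB(q,q^t)-\cB(q,x^{u^t})=\cB(q,q^t)+\langle u^t,\sqrt k\,y\rangle_\HH\\
&=\cB\big(q-x^{\sqrt ky},q^t\big)=cK(t,0)-\int_0^TK(t,s)k_s(w_s-z)\,ds .
\end{align*}
As $\bar Y_t[S]-\bar Y_t[\tilde S]=z+\E y_t$, this is \eqref{eq:GS2}.
\end{proof}

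In particular $\bar Y^a[S]-\bar Y^a[\tilde S]\le\|w^+\|$. So the map $\bar Y^a$ is order preserving and nonexpansive on $\cC$. Integrating \eqref{eq:GS1} over the types, we see that $D=\mu[\cdot]$ maps $\cC$ into $L^\infty(0,T)$ and satisfies
\begin{equation}\label{eq:sub}
D_t[S]-D_t[\tilde S]\le\Lambda\big(\|w^+\|-w_t\big),\qquad w=S-\tilde S .
\end{equation}
The inventory costs and the distribution of the orders do not appear in this inequality.

\paragraph{The linear-quadratic case.} Take \eqref{eq:CL} with $A=\sqrt{\kappa\phi}>0$, and let $\theta=\sqrt{\phi/\kappa}$. By \eqref{eq:FOC}, the function $y=Y[S]-Y[\tilde S]$ solves
$$y''=\theta^2(y-w),\qquad y'(0)=0,\qquad y'(T)=\theta(w_T-y(T)).$$
Its solution is
$$y(t)=\int_\R w\big(|t+x|\wedge T\big)\,\frac\theta2e^{-\theta|x|}\,dx .$$
The trader averages the price change over a window of length $1/\theta$, reflected at the open and stopped at the close.

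\subsection{A maximum principle for the impact}

For $\ell>0$, let $r_\ell\in L^1(0,T)$ be the unique solution of the linear Volterra equation
$$r_\ell+\ell\,G*r_\ell=\ell\,G .$$
We set $\rho_\ell=\|r_\ell\|_1$. When $\rho_\ell<1$, we also set $\Gamma_\ell=\rho_\ell/(\ell(1-\rho_\ell))$, so that
\begin{equation}\label{eq:absorb}
x\le\rho_\ell(x+y/\ell)\quad\Longrightarrow\quad x\le\Gamma_\ell\,y .
\end{equation}

\begin{Lemma}\label{lem:max}
Let $g\in L^\infty(0,T)$, $w=G*g$, $\ell>0$ and $M,\delta\ge0$. If $\pm g\le\ell(M\mp w)^++\delta$ for both signs, then
$$\|w\|\le\rho_\ell\big(M\vee\|w\|+\delta/\ell\big).$$
If $r_\ell\ge0$ and the assumption holds for the upper sign, the conclusion holds with $w^+$ in place of $w$.
\end{Lemma}

\begin{proof}
Convolving the equation of $r_\ell$ with $g$ gives
\begin{equation}\label{eq:res}
w=r_\ell*(w+g/\ell).
\end{equation}
The assumption says that $\pm(w+g/\ell)\le M\vee(\pm w)+\delta/\ell$. Both claims follow.
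\end{proof}

We say that $G\in L^1(0,T)$ is \emph{completely monotone} if $G(t)=\int_{[0,\infty)}e^{-xt}\,\varpi(dx)$ for a nonzero positive measure $\varpi$. Examples are positive constants, decaying exponentials, the powers $t^{-p}$ with $0<p<1$, and their sums.

\begin{Lemma}\label{lem:CM}
If $G$ is completely monotone, then $r_\ell\ge0$ and $\rho_\ell<1$ for every $\ell>0$. If moreover $G$ is not constant, then $\sup_{\ell>0}\Gamma_\ell<\infty$.
\end{Lemma}

\begin{proof}
If $G=1$, then $r_\ell=\ell e^{-\ell t}$ and $\rho_\ell=1-e^{-\ell T}$. Other constants follow by scaling.

In general the Laplace transform $\hat G(\zeta)=\int(\zeta+x)^{-1}\varpi(dx)$ is a nonzero Stieltjes function. Its reciprocal is then a complete Bernstein function \cite[Theorem 7.3]{SSV}. This means that
$$1/\hat G(\zeta)=c_0+c_1\zeta+\int_0^\infty(1-e^{-\zeta x})\,j(x)\,dx,$$
where $c_0,c_1\ge0$ and $j$ is the Laplace transform of a nonnegative measure. In particular $j$ is either zero or everywhere positive. If $G$ is not constant, we deduce that $c_*=c_0+\int_T^\infty j(x)\,dx>0$.

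Let $Z$ be the subordinator with Laplace exponent $1/\hat G$, sent to $+\infty$ at rate $c_0$. Let $\tau$ be an independent exponential time with rate $\ell$. Then
$$\E e^{-\zeta Z_\tau}=\frac{\ell\hat G(\zeta)}{1+\ell\hat G(\zeta)},$$
so $r_\ell$ is the density of $Z_\tau$ on $[0,T]$. Hence $r_\ell\ge0$ and $1-\rho_\ell=\mathbb P(Z_\tau>T)$. Jumps larger than $T$, including the jump to $+\infty$, arrive at rate $c_*$. So $1-\rho_\ell\ge c_*/(c_*+\ell)$, that is, $\Gamma_\ell\le1/c_*$.
\end{proof}

Our positive results hold under the following condition.
\begin{itemize}
\item[(G)] Either $\gamma=1$ and $\rho_{\alpha\Lambda}<1$, or $\gamma<1$ and $G$ is completely monotone and not constant.
\end{itemize}
By Lemma \ref{lem:CM}, (G) holds for all $\alpha$, $\Lambda$ and $T$ when $\gamma=1$ and $G$ is completely monotone. It also holds for $f(x)=\mathrm{sgn}(x)\sqrt{|x|}$ and $G(t)=t^{-1/2}$.

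We use (G) as follows. For $\eta>0$, set
\begin{equation}\label{eq:pair}
\ell=\alpha\Lambda\,\eta^{\gamma-1},\qquad\delta=\alpha\eta^\gamma .
\end{equation}
Since $s^\gamma\le\eta^\gamma+\eta^{\gamma-1}s$ for $s\ge0$, we have
\begin{equation}\label{eq:f}
f(t,x)-f(t,y)\le\delta+\frac\ell\Lambda(x-y)^+\qquad\forall x,y\in\R .
\end{equation}
Under (G), $\rho_\ell<1$ for every $\eta$, and $\Gamma:=\sup_{\eta>0}\Gamma_\ell$ is finite.

\subsection{Existence, uniqueness and comparison}

\begin{Proposition}\label{prop:solve}
Assume (G), and let $D:\cC\to L^\infty(0,T)$ satisfy \eqref{eq:sub}. Then the equation $S=P+G*f(\cdot,D[S])$ has a unique solution in $\cC$.

Suppose in addition that $G$ is completely monotone. If $\tilde D$ also satisfies \eqref{eq:sub} and $D\le\tilde D$ on $\cC$, then the corresponding solutions satisfy $S\le\tilde S$.
\end{Proposition}

\begin{proof}
Let $S,\tilde S$ be two solutions. Set $w=S-\tilde S$ and $g=f(\cdot,D[S])-f(\cdot,D[\tilde S])$. By \eqref{eq:sub} and \eqref{eq:f}, $\pm g\le\ell(\|w\|\mp w)+\delta$. Lemma \ref{lem:max} and \eqref{eq:absorb} give $\|w\|\le\Gamma\alpha\eta^\gamma$. Letting $\eta\to0$ proves uniqueness.

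For the comparison, we have
$$D[S]-\tilde D[\tilde S]\le D[S]-D[\tilde S]\le\Lambda(\|w^+\|-w).$$
The one-sided part of Lemma \ref{lem:max} then gives $w^+=0$ in the same way.

For existence, note that $D$ is Lipschitz by \eqref{eq:sub}. Convolution with $G$ maps bounded subsets of $L^\infty$ to bounded equicontinuous sets. So $w\mapsto G*f(\cdot,D[P+w])$ is continuous and compact on $\cC$. Suppose that $w=G*g$ with $g=\tau f(\cdot,D[P+w])$ and $\tau\in[0,1]$. Taking $\eta=1$, we get
$$\pm g\le\ell(\|w\|\mp w)+\alpha+\|f(\cdot,D[P])\| .$$
Hence $\|w\|\le\Gamma(\alpha+\|f(\cdot,D[P])\|)$, and Schaefer's fixed point theorem applies.
\end{proof}

Taking $D=\mu[\cdot]$, we obtain:

\begin{Theorem}\label{thm:eq}
Under (H0)--(H3) and (G), the game \eqref{eq:MFG} has exactly one equilibrium $S^*$. In particular the heterogeneous model \eqref{eq:CL} has exactly one equilibrium for every $\alpha>0$ and every $T$.
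\end{Theorem}

\begin{Remark}{\rm The energy method does not give this result, even for \eqref{eq:CL}. Let $q^a$ be the difference of the inventories in two equilibria. Multiplying $2\kappa(q^a)''=2\phi^aq^a-\alpha\int(q^{a'})'\,\bar m_0(da')$ by $q^a$ and integrating, we find
$$\int\Big[\int_0^T\big(2\kappa|(q^a)'|^2+2\phi^a|q^a|^2\big)dt+2A^a|q^a_T|^2\Big]\da=\frac\alpha2\Big(\int q^a_T\da\Big)^2 .$$
This forces $q^a=0$ if $A^a\ge\alpha/4$ for all $a$, but not for large $\alpha$. Proposition 2.1 of the arXiv version of \cite{LM} states uniqueness without smallness by such an identity. There the terminal term appears with the opposite sign to the one we find, and we do not rely on that statement.}
\end{Remark}

In the next two statements, (G) holds and $G$ is completely monotone.

\begin{StylizedFact}[More to sell, lower prices all day]
If the positions $\xi^a$ are increased by integrable constants $c^a\ge0$, the equilibrium price does not increase at any date.
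\end{StylizedFact}

Indeed, by Theorem \ref{thm:GS} this change lowers $\mu[S]$ for every $S$, and Proposition \ref{prop:solve} applies.

\begin{StylizedFact}[Anticipation does not change the sign of the impact]
Assume $f(\cdot,0)=0$. If the crowd would be a net seller at all dates in the absence of impact, that is, if $\mu[P]\le0$, then $S^*\le P$.
\end{StylizedFact}

To see this, compare $D=\mu[\cdot]$ with $\tilde D=\mu[\cdot]-\mu[P]$, for which the solution is $P$.

\section{Learning with heterogeneous forecasts}\label{sec:learn}

The game is now repeated on days $n=1,2,\dots$ with the same crowd. On day $n$, a trader of type $a$ starts from a forecast $S^{a,n}\in\cC$, measurable in $a$. The realized price is $S^n$. He observes it with a deterministic error $\ep^{a,n}\in\cC$, measurable in $a$, with $\|\ep^{a,n}\|\le\ep$.

The updating rule of \cite{CL} is stated for flows. As the price is an affine function of the flow in that model, it takes the form
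\begin{equation}\label{eq:avg}
S^{a,n+1}=(1-\pi^{a,n})S^{a,n}+\pi^{a,n}(S^n+\ep^{a,n}),\qquad\pi^{a,n}\in[0,1].
\end{equation}

\subsection{Schedules fixed in the morning}

In \cite{CL} each trader executes his plan $\nu^a[S^{a,n}]$. The equilibrium is unique for every $\alpha$, but this procedure need not find it.

\begin{Proposition}\label{prop:div}
Consider \eqref{eq:CL} with identical preferences, $\phi>0$ and $A=\sqrt{\kappa\phi}$. Suppose that traders execute their plans and use \eqref{eq:avg}, without errors and with common weights $\pi^n$ such that $\sum_n\pi^n=\infty$. There is $\alpha_*$, depending only on $\kappa$, $\phi$ and $T$, with the following property. For $\alpha>\alpha_*$, there are common initial forecasts, arbitrarily close to $S^*$, from which the forecasts are unbounded.
\end{Proposition}

The proof is in Appendix \ref{app:div}.

\subsection{Price-contingent orders}

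We return to the general model. A trader still solves his problem for the forecast $S^{a,n}$. He now keeps the reservation price of this plan, and applies the rule \eqref{eq:FOC} to the price he observes:
\begin{equation}\label{eq:order}
\nu^{a,n}_t=b^a\big(t,\;Y^a_t[S^{a,n}]-S^n_t-\ep^{a,n}_t\big).
\end{equation}
The reservation price reacts to his private news. It is computed along the plan, so it does not react to the gap between his actual and planned inventories.

The rule requires that he observe $S^n_t$, the price net of the noise $\sigma W_t$, in real time and up to the error $\ep$. In the model \eqref{eq:CL} this amounts to monitoring the cumulated net flow. It is the quantity observed in \cite{CL}, but there it is only used at the end of the day.

By (H3), the realized price solves
\begin{equation}\label{eq:day}
S^n=P+G*f(\cdot,D^n[S^n]),\qquad D^n_t[S]=\int b^a\big(t,\bar Y^a_t[S^{a,n}]-S_t-\ep^{a,n}_t\big)\da .
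\end{equation}
This equation runs forward in time. If the forecasts are bounded in $a$, then $D^n$ takes values in $L^\infty$. It satisfies \eqref{eq:sub}, because $D^n_t[S]-D^n_t[\tilde S]\le\Lambda w_t^-$. So, under (G), Proposition \ref{prop:solve} shows that $S^n$ is well defined. When $\gamma=1$, \eqref{eq:day} is a Lipschitz Volterra equation, and it is uniquely solvable for any $G$.

We say that the forecasts are \emph{adaptive} if they satisfy two conditions.
\begin{itemize}
\item[(A1)] There is $R$ such that, for all $a$, $n$ and $t$, the number $S^{a,n}_t$ lies within $\ep$ of the convex hull of $\{-R,R,S^1_t,\dots,S^{n-1}_t\}$.
\item[(A2)] For all $a$ and $j$,
$$\limsup_{n\to\infty}\ \sup_t\ \mathrm{dist}\big(S^{a,n}_t,\ \mathrm{conv}\{S^j_t,\dots,S^{n-1}_t\}\big)\le\ep .$$
\end{itemize}
No uniformity in $a$ is asked in (A2). With bounded priors, the class contains yesterday's price, moving averages and running medians, and it allows delays and switching among such rules.

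It also contains \eqref{eq:avg} as soon as $\sum_n\pi^{a,n}=\infty$ for each $a$. Indeed (A1) is clear. The total weight given to the prior and to the days before $j$ tends to $0$. This gives (A2), since under (G) the prices are bounded by Step 2 below, which uses only (A1).

\begin{Theorem}\label{thm:learn}
Assume (H0)--(H3), and let the traders use the orders \eqref{eq:order}.
\begin{itemize}
\item[(i)] If (G) holds and the forecasts are adaptive, then
$$\limsup_n\|S^n-S^*\|\le2\alpha\Gamma(2\Lambda\ep)^\gamma .$$
If $\ep=0$, then for every $a$ we also have $S^{a,n}\to S^*$ in $\cC$ and $\nu^{a,n}\to\nu^a[S^*]$ in $\HH$.
\item[(ii)] If $\gamma=1$, $\rho=\rho_{\alpha\Lambda}<1$, $\ep=0$, and the forecasts follow \eqref{eq:avg} from bounded priors, then
$$\sup_a\|S^{a,n+1}-S^*\|\le\Big(1-(1-\rho)\inf_a\pi^{a,n}\Big)\sup_a\|S^{a,n}-S^*\| .$$
\item[(iii)] Conversely, let $G\in L^1(0,T)$ and $\alpha,\Lambda>0$ be such that $\rho_{\alpha\Lambda}\ge1$. Take $f=\alpha x$, $P=0$, $\vartheta=1$ and $\ep=0$. Then there are a crowd satisfying (H1)--(H3) with this $\Lambda$, and adaptive forecasts, for which $(S^n)$ does not converge.
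\end{itemize}
\end{Theorem}

Parts (i) and (iii) give the criterion stated in the introduction. For \eqref{eq:CL}, $1-\rho=e^{-\alpha T/(2\kappa)}$ is positive for every $\alpha$. For an impact which keeps building up, $G(t)=t$, we have $r_\ell=\sqrt\ell\sin(\sqrt\ell\,t)$, and the criterion reads $\alpha\Lambda T^2<\pi^2/4$. The bounds in (i) and (ii) do not depend on the inventory costs or on the orders to be executed.

\begin{proof}
Let $w^n=S^n-S^*$ and $e^{a,n}=\|S^{a,n}-S^*\|$. Fix $\eta>0$, and let $\ell,\delta$ be given by \eqref{eq:pair}.

\emph{Step 1: one day.} For $M\ge0$, set $d_n(M)=\int(e^{a,n}+\ep-M)^+\da$. By Theorem \ref{thm:GS}, $\|\bar Y^a[S^{a,n}]-\bar Y^a[S^*]\|\le e^{a,n}$. Comparing \eqref{eq:day} with \eqref{eq:mean} and using (H1), we get
$$\pm\big(D^n_t[S^n]-\mu_t[S^*]\big)\le\int\lambda^a_t\,(e^{a,n}+\ep\mp w^n_t)^+\da\le\Lambda(M\mp w^n_t)^++\bar\lambda\,d_n(M).$$
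By \eqref{eq:f} and Lemma \ref{lem:max},
\begin{equation}\label{eq:oneday}
\|w^n\|\le\rho_\ell\Big(M\vee\|w^n\|+\frac\delta\ell+\frac{\bar\lambda}\Lambda\,d_n(M)\Big).
\end{equation}

\emph{Step 2: the prices are bounded.} Let $B=\max\{R+\|S^*\|,\ \Gamma(2\ell\ep+\delta)\}$. Suppose that $\|w^j\|\le B$ for all $j<n$. By (A1), $e^{a,n}\le B+\ep$, so $d_n(B+2\ep)=0$. If $\|w^n\|>B$, then \eqref{eq:oneday} with $M=B+2\ep$ gives
$$\|w^n\|\le\rho_\ell\big(\|w^n\|+2\ep+\delta/\ell\big).$$
By \eqref{eq:absorb} this implies $\|w^n\|\le B$, a contradiction. By induction, $\|w^n\|\le B$ and $e^{a,n}\le B+\ep$ for all $a$ and $n$.

\emph{Step 3: proof of (i).} Let $m=\limsup_n\|w^n\|$. By (A2), $\limsup_ne^{a,n}\le\sup_{i\ge j}\|w^i\|+\ep$ for every $j$. Hence
\begin{equation}\label{eq:belief}
\limsup_ne^{a,n}\le m+\ep\qquad\forall a .
\end{equation}
By dominated convergence, $d_n(m+2\ep)\to0$. Taking $M=m+2\ep$ in \eqref{eq:oneday} gives $m\le\rho_\ell(m+2\ep+\delta/\ell)$. Therefore
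$$m\le\Gamma(2\ell\ep+\delta)=\alpha\Gamma\big(2\Lambda\ep\,\eta^{\gamma-1}+\eta^\gamma\big).$$
We choose $\eta=2\Lambda\ep$ if $\ep>0$, and we let $\eta\to0$ if $\ep=0$.

In the second case \eqref{eq:belief} shows that $S^{a,n}\to S^*$, so $\nu^a[S^{a,n}]\to\nu^a[S^*]$. Finally $|\nu^{a,n}-\nu^a[S^{a,n}]|\le\bar\lambda\|S^{a,n}-S^n\|\to0$.

\emph{Step 4: proof of (ii).} When $\gamma=1$, \eqref{eq:f} holds with $\ell=\alpha\Lambda$ and $\delta=0$. Take $M=\sup_ae^{a,n}$ in \eqref{eq:oneday}. Since $\rho<1$, we get $\|w^n\|\le\rho M$. Then \eqref{eq:avg} gives $e^{a,n+1}\le(1-\pi^{a,n})M+\pi^{a,n}\rho M$.

\emph{Step 5: proof of (iii).} Let $\ell=\alpha\Lambda$, let $\Theta_+=\{t:r_\ell(T-t)\ge0\}$, and let $\Theta_-=[0,T]\setminus\Theta_+$. Take two types $\pm$ of mass $1/2$, with
$$\xi=\Phi=\Psi=0,\qquad b^\pm(t,y)=2\Lambda\,\mathbf 1_{\Theta_\pm}(t)\,y .$$
They satisfy (H1)--(H3). By \eqref{eq:FOC}, their reservation price is their forecast of the closing price. So \eqref{eq:day} reads $S^n=\ell\,G*(y^n-S^n)$, where $y^n=S^{\pm,n}_T$ on $\Theta_\pm$. Its solution is $S^n=r_\ell*y^n$.

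Let $S^{+,n}=S^{n-2}$ and $S^{-,n}=S^{n-1}$, with the constant priors $S^{-1}=-1$ and $S^0=1$. These forecasts are adaptive. The numbers $x_n=(-1)^nS^n_T$ satisfy $x_{-1}=x_0=1$ and
$$x_n=\|r_\ell^+\|_1\,x_{n-2}+\|r_\ell^-\|_1\,x_{n-1}.$$
Since $\rho_\ell\ge1$, we have $x_n\ge1$ for all $n$. The closing prices alternate in sign and have modulus at least $1$.
\end{proof}

\begin{StylizedFact}[The type of order decides stability]
In the setting of Proposition \ref{prop:div} with $\alpha>\alpha_*$, the same traders, priors and updating rule can diverge with fixed schedules and converge to the equilibrium with price-contingent orders.
\end{StylizedFact}

\section{A General Model for the Price Paid by Each Trader}\label{sec:general}

In \eqref{eq:price} the nonlinearity acts on the flow. In order book models \cite{AFS} it acts instead on the accumulated imbalance $I=G*\mu$. We now let a trader of type $a$ pay $h^a(t,I_t)$, and we write $h^a(I)$ for this path. The dependence on $a$ allows, for instance, for individual discount rates.

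The functions $h^a$ are continuous and measurable in $a$, with $h^a(t,0)$ uniformly bounded and
$$0\le h^a(t,x)-h^a(t,y)\le\alpha(x-y)\qquad\text{for }x\ge y .$$
An equilibrium is a path $I\in\cC$ such that
$$I=G*\int\bar\nu^a[h^a(I)]\da .$$
On day $n$, traders hold forecasts $I^{a,n}$ of the imbalance $I^n$, and they trade at speed
$$b^a\big(t,\,Y^a_t[h^a(I^{a,n})]-h^a(t,I^n_t)\big).$$

Inequality \eqref{eq:sub} is no longer available, since a constant shift of $I$ does not shift the price by a constant. The symmetry of $K$ provides an estimate in $L^1$ instead.

\begin{Theorem}\label{thm:general}
Assume (H1)--(H3), $\vartheta=0$, and that $G$ is completely monotone. For every $\alpha>0$ and all functions $h^a$ as above, there is a unique equilibrium $I^*$. If the forecasts of $I$ are adaptive with $\ep=0$, then $I^n\to I^*$ uniformly.
\end{Theorem}

\begin{proof}
Let $\ell=\alpha\Lambda$, $r=r_\ell$ and $\rho=\rho_\ell$. By Lemma \ref{lem:CM}, $r\ge0$ and $\rho<1$. By \eqref{eq:res}, the relation $I=G*\mu$ is equivalent to $I=r*(I+\mu/\ell)$.

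\emph{Step 1: one day.} For a bounded family $U=(U^a)$ of forecasts and $I\in\cC$, set
$$F(U,I)=r*\Big(I+\frac1\ell\int b^a\big(\cdot,\bar Y^a[h^a(U^a)]-h^a(I)\big)\da\Big).$$
At each date, the expression in parentheses is a function of $I_t$ with slope in $[0,1]$. So $F$ is order preserving and a $\rho$-contraction in $I$. By Theorem \ref{thm:GS}, it is order preserving in $U$, and Lipschitz for the distance $\int\|U^a-\tilde U^a\|\da$.

The realized imbalance is the fixed point $\cT(U)$ of $F(U,\cdot)$. The map $\cT$ is therefore order preserving and Lipschitz for the same distance. We identify a path with the corresponding common forecast. Equilibria are then the fixed points of $\cT$, or equivalently of
$$F(I,I)=r*H[I],\qquad H[I]=I+\frac1\ell\int\bar\nu^a[h^a(I)]\da .$$

\emph{Step 2: $H$ is nonexpansive in $L^1$.} Let $w=I-\tilde I$ and fix $a$. Write $h^a(I)-h^a(\tilde I)=\chi w$ with $0\le\chi\le\alpha$. Let $\Delta^a=\bar\nu^a[h^a(I)]-\bar\nu^a[h^a(\tilde I)]$. By Theorem \ref{thm:GS},
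$$\alpha\lambda^a_tw_t+\Delta^a_t=(\alpha\lambda^a_t-k_t\chi_t)\,w_t+k_t\int_0^TK(t,s)k_s\chi_sw_s\,ds .$$
The first coefficient is nonnegative, and $\int_0^T k_tK(t,s)\,dt\le1$ by symmetry. Hence
$$\|\alpha\lambda^aw+\Delta^a\|_1\le\alpha\int_0^T\lambda^a_t|w_t|\,dt .$$
Now
$$\ell\big(H[I]-H[\tilde I]\big)=\Big(\ell-\alpha\int\lambda^a\da\Big)w+\int(\alpha\lambda^aw+\Delta^a)\da ,$$
and the first coefficient is again nonnegative. It follows that $\|H[I]-H[\tilde I]\|_1\le\|w\|_1$. Theorem \ref{thm:GS} also gives $\|H[I]\|\le\|H[0]\|+3\|I\|$.

\emph{Step 3: the equilibrium and barriers.} Let $c\in\R$. Iterate $I_{j+1}=r*H[I_j]+c$ from any $I_0\in\cC$. By Step 2 this is a $\rho$-contraction for $\|\cdot\|_1$. So $(I_j)$ is Cauchy in $L^1$, and $(H[I_j])$ is bounded in $L^1$.

Choose $N$ with $\|(r-N)^+\|_1\le1/6$. Then
$$\|I_{j+1}\|\le|c|+N\|H[I_j]\|_1+\tfrac16\|H[I_j]\|\le C+\tfrac12\|I_j\| .$$
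The iterates are thus bounded, hence equicontinuous. They converge uniformly to the unique solution $V^c\in\cC$ of $V=F(V,V)+c$. The case $c=0$ gives the unique equilibrium $I^*$.

Let $c>0$ and start from $I_0=I^*$. Then $I_1=I^*+c$ and the iterates increase, so $V^c\ge I^*+c$. Since $F(V^c,V^c)\le V^c$, we have $\cT(V^c)\le V^c$. The sequence $V_j=\cT^j(V^c)$ therefore decreases and stays above $I^*$. It is equicontinuous, so it converges uniformly to a fixed point of $\cT$, which must be $I^*$.

\emph{Step 4: squeezing.} Choose $c>0$ such that $I^*+c\ge R$. By (A1) and induction on $n$, all forecasts and all realized paths lie below $V_0=V^c$.

Suppose that $\|(I^n-V_j)^+\|\to0$ as $n\to\infty$, which is true for $j=0$. By (A2), $\|(I^{a,n}-V_j)^+\|\to0$ for each $a$. By Step 1 and dominated convergence,
$$I^n\le\cT\big((I^{a,n}\vee V_j)_a\big)\longrightarrow\cT(V_j)=V_{j+1}\quad\text{uniformly}.$$
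So the property holds for every $j$, and $\|(I^n-I^*)^+\|\to0$. The same argument with $c<0$ gives $\|(I^n-I^*)^-\|\to0$.
\end{proof}

\section{Conclusion}

For one asset and crowds satisfying (H1)--(H3), expected trades at different dates are gross substitutes. When the impact function is nondecreasing and Lipschitz and the kernel is completely monotone, the deterministic equilibrium is therefore unique at every level of impact. Any adaptive forecasts lead to it, provided that orders respond to the observed impact as in \eqref{eq:order}. For a general kernel, the condition $\rho_{\alpha\Lambda}<1$ marks exactly when this convergence holds for all crowds. With fixed schedules, learning can fail in the simplest model.

We have not treated several assets, aggregate shocks on the orders, or traders who recompute their reservation price from their actual inventory. Our proofs do not cover these cases. Random trading costs cannot be allowed in general, as Appendix \ref{app:ex} shows.

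\appendix

\section{Proof of Proposition \ref{prop:div}}\label{app:div}

Let $\theta=\sqrt{\phi/\kappa}$. By \eqref{eq:FOC}, a common forecast error $w\in C^1([0,T])$ changes each inventory by the unique solution $q$ of
$$-q''+\theta^2q=\frac{w'}{2\kappa},\qquad q(0)=0,\qquad q'(T)+\theta q(T)=0 .$$
The realized price then differs from $S^*$ by $\alpha q$. We look for a complex eigenfunction of the linear map $w\mapsto\alpha q$.

For $\zeta\in\mathbb C$, let $p_\zeta$ solve
$$-p''+\theta^2p=\zeta p',\qquad p(0)=0,\qquad p'(0)=1,$$
and set $\Xi(\zeta)=p_\zeta'(T)+\theta p_\zeta(T)$. The function $\Xi$ is entire, and $|\Xi(\zeta)|\le Ce^{C|\zeta|}$ by Gronwall's lemma. For real $\zeta$, with $x_\pm=(-\zeta\pm\sqrt{\zeta^2+4\theta^2})/2$,
$$\Xi(\zeta)=\frac{(x_++\theta)e^{x_+T}-(x_-+\theta)e^{x_-T}}{x_+-x_-}\sim\frac\theta\zeta\qquad\text{as }\zeta\to+\infty .$$
An entire function of exponential type without zeros has the form $e^{c_1+c_2\zeta}$, which cannot behave in this way. So $\Xi$ has a zero $\zeta$.

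Let $p=p_\zeta$. Multiplying its equation by the complex conjugate $\overline p$ and integrating gives
$$\mathcal E:=\int_0^T\big(|p'|^2+\theta^2|p|^2\big)dt+\theta|p(T)|^2=\zeta\int_0^Tp'\,\overline p\,dt .$$
Hence $\zeta\ne0$ and $\mathrm{Re}(1/\zeta)=|p(T)|^2/(2\mathcal E)$. This number is positive: if $p(T)=0$, then $p'(T)=0$ as well, and $p$ would vanish identically.

The error $w=p$ produces the price error $\alpha p/(2\kappa\zeta)$. Set $\alpha_*=2\kappa/\mathrm{Re}(1/\zeta)$. On day $n$, the rule \eqref{eq:avg} multiplies this error by $1+\pi^n(\alpha/(2\kappa\zeta)-1)$. For $\alpha>\alpha_*$, this factor has modulus at least $1+\pi^n(\alpha/\alpha_*-1)$. As $\sum\pi^n=\infty$, the product of these moduli diverges.

The recursion is real and linear. So one of the initial errors $\mathrm{Re}\,p$ and $\mathrm{Im}\,p$ gives an unbounded sequence, and so does any nonzero multiple of it. \qed

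\section{Random trading costs can destroy uniqueness}\label{app:ex}

We keep all our assumptions except one: $b^a(t,y)=\lambda^a_ty$ now has a bounded, adapted, \emph{random} slope. Take $G=1$, $f=x$, $\vartheta=1$, $P=0$, $\xi^a=\Phi^a=0$ and $\Psi^a=A^aq^2$. Condition \eqref{eq:FOC} still characterizes the optimum. It reads
\begin{equation}\label{eq:ex}
\nu_t=\lambda_t(Y_t-S_t),\qquad Y_t=S_T-2\,\E[AQ_T\mid\cF_t].
\end{equation}

Let $T=31$. Let $S_t=t$ on $[0,16]$, $S_t=32-t$ on $[16,23]$ and $S_t=t-14$ on $[23,31]$, so that $S_T=17$. There are three types of mass $1/3$. At time $20$, a trader of type 3 learns privately whether he is ``early'' (probability $3/4$) or ``late'' (probability $1/4$). Consider the following speeds, which are zero outside the listed windows.
\begin{center}
\begin{tabular}{llrlr}
Type & Window & $\nu$ & Range of $S$ & $Y$\\\hline
1 & $(0,6)$ & $3$ & $(0,6)$ & $7$\\
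2 & $(6,16)$ & $3$ & $(6,16)$ & $17$\\
3 & $(16,18)$ & $-3$ & $(14,16)$ & $13.5$\\
1 & $(18,23)$ & $-3$ & $(9,14)$ & $7$\\
3, early & $(23,25)$ & $4$ & $(9,11)$ & $12$\\
2 & $(25,30.75)$ & $3$ & $(11,16.75)$ & $17$\\
3, late & $(30.75,31)$ & $12$ & $(16.75,17)$ & $18$
\end{tabular}
\end{center}

On each window the net flow equals $S'$. The final inventories are $3$ for type 1, $2$ for an early trader and $-3$ for a late one. Choose $A=5/3$ for type 1 and $A=0$ for type 2. For type 3, choose $A=5/4$ if he is early and $A=1/6$ if he is late. Then the second relation in \eqref{eq:ex} gives the last column, with $13.5=\frac34\cdot12+\frac14\cdot18$.

On each window, $Y-S$ has the sign of $\nu$ and is bounded away from zero. Set $\lambda=\nu/(Y-S)$ there and $\lambda=0$ elsewhere. This process is bounded, nonnegative and adapted, and \eqref{eq:ex} holds.

So $S$ is an equilibrium, although no trader has an order to execute. The system is linear and homogeneous, so every real multiple of $S$ is an equilibrium too.

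\end{document}
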